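# Learning from Partial Views: All Large 3-Connected Planar Graphs Are Reconstructible

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An object described by a planar graph is seldom seen whole, and its partial views come with no correspondence between their vertices. We show that every sufficiently large 3-connected planar graph can be recovered from unlabeled views that each hide one vertex. There are absolute constants $\epsilon>0$ and $n_0$ such that two non-isomorphic 3-connected planar graphs on $n\ge n_0$ vertices share at most $(1-\epsilon)n$ vertex-deleted subgraphs. Together with the known recognizability of planarity, this proves the Kelly–Ulam reconstruction conjecture for all but finitely many 3-connected planar graphs. It also gives a polynomial-time algorithm that identifies such a graph from $O(\log n)$ uniformly random views. The proof is by compactness and gives no values for $\epsilon$ and $n_0$.

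**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory; I.2.6 [A.I.]: Learning

**Keywords:** Planar Graphs, Reconstruction, Partially Hidden Objects, Isomorphism

## 1. INTRODUCTION

Drawings, maps and the surfaces of solids are naturally described by planar graphs. A learner usually sees only part of such an object and is not told which part. Fannes and Ramon [11] raised the problem of learning a partially hidden plane object, and proposed convex polyhedra as the first three-dimensional targets. They suggested that, if enough of an object is visible, its views overlap enough to reveal its structure. The difficulty is that two views may overlap in many ways. Already when each view is an unlabeled graph lacking a single vertex, the suggestion is an instance of the reconstruction conjecture of Kelly and Ulam [6, 16].

Two lines of work are relevant. In graph theory, the conjecture is known for trees [16], outerplanar graphs [13] and maximal planar graphs [12]. The closest result is that of Bilinski, Kwon and Yu [3], who showed that the views determine whether a graph is planar and reconstructed certain highly connected planar graphs. As far as we know, the conjecture has remained open even for large 4-connected planar graphs. Among general graphs, non-isomorphic pairs can share about two thirds of their views [7].

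In learning and geometry, Blum and Ravichandran [5] recover one-dimensional objects under occlusion when no long substring is repeated. For polytopes, unlabeled planar sections do not always determine the object [4, 21]. We allow arbitrary repetition, and nearly periodic graphs are the hard case.

We make two contributions. First, we prove that two large non-isomorphic 3-connected planar graphs differ in a fixed fraction of their views (Theorem 1). Hence all large graphs in this class are reconstructible (Corollary 1). Second, we show that logarithmically many random views identify such a graph in polynomial time (Corollary 2).

The proof runs as follows. Each shared view gives a near-isomorphism between the two graphs. As in Müller's work on edge reconstruction [19], we compare their number with the rigidity of the graphs. Only boundedly many of them can agree at one place, which forces both graphs to be locally periodic. Almost all shared views must then come from a single graph with one more vertex, a supercard in the sense of [8], and this leads to a contradiction.

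Section 2 collects the tools, and Section 3 describes a large graph near a typical vertex. Section 4 studies the ways to replace a hidden vertex. Section 5 proves the main theorem, Section 6 derives the corollaries, and Section 7 concludes.

## 2. PRELIMINARIES

We refer to [18] for planar graphs, to [10] for ultraproducts and to [1, 2] for local limits.

### 2.1 Graph Theory

**Polyhedral graphs.** A graph is *polyhedral* if it is simple, planar and 3-connected. Its embedding in the sphere is unique up to reflection. Its faces are induced cycles, and two faces meet in at most a vertex or an edge.

**Cards.** The unlabeled graphs $G-v$ are the *cards*, or views, of $G$. The number of *common cards* of two graphs is the size of the intersection of their multisets of cards. A graph is *reconstructible* if every graph with the same multiset of cards is isomorphic to it.

**Flags.** A *corner* at $x$ is a pair of edges $xy,xz$ that are consecutive on a face. It gives two *flags*, $(x;y,z)$ and $(x;z,y)$. The first has vertex $x$ and edge $xy$. The involutions $\sigma_0,\sigma_1,\sigma_2$ change the vertex, the edge and the face of a flag, respectively. They make the flags into a connected, cubic, edge-coloured plane graph, the *flag graph*. Its faces, called *cells*, correspond to the vertices, edges and faces of the original graph. A colour-preserving map on a connected set of flags is determined by one of its values.

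**Critical corners.** Let $Y$ be a 2-connected plane graph with a 2-cut $\{a,b\}$. The edges meeting one component of $Y-a-b$ form a *bridge*, and an edge $ab$ is a bridge by itself. A corner at $a$ is *critical* if, for some 2-cut $\{a,b\}$, its edges lie in different bridges. By Whitney's theorem [18], any two embeddings of $Y$ are related by flipping unions of bridges. Therefore:

(W) A path along a face whose corners are not critical lies along a face in every embedding of $Y$.

**Walks.** In a locally finite graph, $g(x,y)$ denotes the formal power series in $t$ that counts walks from $x$ to $y$ by length. Such series are a classical tool in reconstruction [14].

**LEMMA 1.** *Let $H,H^*$ be locally finite graphs on the same vertices, with $H-v=H^*-v$ and walk series $g,g^*$. Let $x,y\neq v$. If $g(x,x)=g^*(x,x)$ and $g(y,y)=g^*(y,y)$, then $g(x,y)=g^*(x,y)$.*

PROOF. The walks avoiding $v$ are the same in both graphs. Those visiting $v$ have series $d(x,y)=a_x\,g(v,v)\,a_y$, where $a_x$ counts walks from $x$ to a first visit of $v$. So $d(x,y)^2=d(x,x)d(y,y)$ has the same value in both graphs. A series with nonnegative coefficients is determined by its square. □

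For a finite graph with adjacency matrix $A$ we use the linkage formula [20]:

$$\det(1-tA)\,\det\big[g(x_i,y_j)\big]_{i,j\le r}=\sum_P \operatorname{sgn}(P)\,t^{|E(P)|}\det(1-tA_P).\tag{1}$$

Here $P$ ranges over the systems of $r$ disjoint paths from the $x_i$ to the $y_j$. Its sign is that of the induced permutation, and $A_P$ is $A$ restricted to the vertices outside $P$. If such systems exist and all have the same sign, the terms of lowest order show that $\det[g(x_i,y_j)]\ne0$.

### 2.2 Limits of Large Graphs

In Sections 3 to 5 we assume, for a contradiction, that there is a sequence of non-isomorphic pairs of polyhedral graphs with $n\to\infty$ vertices and $(1-o(1))n$ common cards. Let $G,G'$ be their ultraproducts along a nonprincipal ultrafilter.

A set or map is *internal* if it is an ultraproduct of sets or maps. Theorems about finite graphs hold for internal objects, although degrees and lengths may now be infinite integers. An infinite internal set is uncountable. An internal function with finite values on an internal set has a finite bound.

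Normalized counting gives probability measures (Loeb measures) on vertices and on flags. Every set of positive measure contains an internal one of positive measure. The maps $\sigma_i$ preserve measure, so the mass-transport principle [1] holds: when flags send mass over finite distances, the mean mass sent equals the mean mass received.

## 3. THE NEIGHBOURHOOD OF A TYPICAL VERTEX

**Definition 1.** A *hub* is a vertex of infinite degree. A *zone* is a maximal set of finite-degree vertices joined by finite paths through such vertices. A *galaxy* is a maximal set of flags at finite mutual distances. A *pole* is a two-way infinite path in a galaxy along the cell of a hub or of an infinite face.

Zones and galaxies are countable, and the galaxies meeting a null set form a null set. A *neighbourhood* of an end is a set that differs finitely from the side containing that end of a finite set separating all ends. A *germ* is a colour-preserving bijection between two neighbourhoods of the same end. Two germs are equal if they agree on a neighbourhood.

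**LEMMA 2.** *Almost every flag lies in a galaxy $\Gamma$ with the following properties.*

(a) *No flag of $\Gamma$ lies on two poles, no finite face of $\Gamma$ has two hubs, and no finite-degree vertex of $\Gamma$ lies on two infinite faces.*

(b) *The finite-degree vertices of $\Gamma$ form one zone $Z$, and $\Gamma$ consists of the flags whose edge meets $Z$. The graphs $\Gamma$ and $Z$ have the same ends, and there are one or two.*

(c) *Every pole runs into every end.*

(d) *If all vertices far out in some end have degree two in $Z$, then $Z$ is a two-way infinite path.*

(e) *If there are two ends, then smallest vertex sets separating them in $Z$ occur arbitrarily far out in both.*

(f) *If there are two ends, then every germ extends to an automorphism of $\Gamma$.*

PROOF. (a) There are $O(n/\lambda)$ vertices and faces of degree above $\lambda$. By planarity they have $O(n/\lambda)$ mutual incidences. Through every face with two such vertices, draw an edge joining them. This gives a plane graph with multiplicities at most two, so there are $O(n/\lambda)$ such faces. The dual statement holds as well. Since $\lambda$ is an arbitrary finite number, the galaxies violating (a) form a null set.

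(b) By (a), every edge of $\Gamma$ has an endpoint of finite degree. Also, consecutive neighbours of a hub in $\Gamma$ are joined along a finite face by a path without hubs. This gives everything except the number of ends.

For that we use the argument of Burton and Keane [9]. By [17], removing a fraction $\delta$ of the flags leaves pieces of bounded size. Within a piece, the number of disjoint $r$-balls whose removal leaves three infinite components is at most the number of boundary edges. So the centres of such balls have measure $O_r(\delta)$ for every $\delta>0$.

The remaining parts use a standard recurrence principle:

(R) Assign measurably a set $S_e\subseteq\Gamma$ to each galaxy and each of its ends $e$. Almost surely, $S_e$ is empty or has flags arbitrarily far out in every end.

Indeed, let each flag divide a unit of mass among the nearest flags of $S_e$. If $S_e$ is nonempty and misses a neighbourhood of an end, then finitely many flags receive infinite mass.

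(c) Suppose there are two ends, and let $S_e$ be the union of the poles that do not run into $e$. Any of them that reaches the $e$-side of a fixed finite separator meets the separator. So there are finitely many, each with finitely many flags on that side. By (R), $S_e$ is empty.

(d), (e) Apply (R) to the vertices of degree other than two, and to the smallest separators of a given diameter.

(f) By (R), for some $r$, connected sets $Q$ of at most $r$ flags that separate the ends occur arbitrarily far out in both ends. Let $U_Q$ be the component of $\Gamma-Q$ containing the end $e$. The *index* of a germ $\tau$ at $e$ is $|\tau U\setminus U|-|U\setminus\tau U|$, which does not depend on the neighbourhood $U$.

Let $\tau$ have index $j$, and take $Q$ far out. Then $\tau U_Q=U_{\tau Q}$. If $Q$ and $\tau Q$ are disjoint, these two sides are nested, and their difference contains the interior of a path from $Q$ to $\tau Q$. So $\tau Q$ is within distance $|j|+1$ of $Q$. A germ is determined by the image of one flag of $Q$. Applying this to any finite family of germs bounds the number of germs of index $j$.

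Let $S_e$ be the union of the sets $Q$ for which some germ of index $j$ cannot be defined on all of $U_Q$. It misses a neighbourhood of $e$, so it is empty. Hence every germ extends, uniquely, to every $U_Q$. The union of these extensions is a colour-preserving injection of $\Gamma$. It is onto because its image is closed under the $\sigma_i$. □

We call such a galaxy, its zone and the vertices of that zone *generic*.

**LEMMA 3.** *Let $\Gamma$ be generic, with zone $Z$.*

(a) *Let an arc in the sphere join the cells of two different poles $p,p'$. Suppose it crosses a finite set $E$ of edges of the flag graph, once each, all in $\Gamma$ and exactly one on $p$. Then $\Gamma$ has two ends and $E$ separates them.*

(b) *$\Gamma$ has at most two poles.*

(c) *For $v\in Z$, the graph $Z-v$ has no finite component.*

PROOF. (a) Both poles run into a common end, so no cycle of $\Gamma$ separates their cells. Thus every cycle uses an even number of edges of $E$, and $E$ is an edge cut. The two tails of $p$ lie on different sides.

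(b) Two poles give two ends by (a). Given three poles, put a new vertex in the cell beside each, and join it to three disjoint connected sets separating the ends. This is a plane drawing with a $K_{3,3}$ minor.

(c) By 3-connectivity, a finite component $P$ is adjacent to two hubs. By (a), a path between them through $P$ separates the ends. But $Z-P$ is connected. □

## 4. REPLACING A HIDDEN VERTEX

**Definition 2.** A *state* is a graph internally isomorphic to $G$ or to $G'$. These are its two possible *kinds*. For a state $X$ and almost every vertex $v$, the matching of common cards gives a state $X^v=X-v+*$ of the other kind, where $*$ is a new vertex. We call this the *move* at $v$. The vertex $v$ is *regular* if $v$ is generic in $X$ and $*$ is generic in $X^v$.

The matching preserves measure, so almost every vertex is regular. Note that $X^v$ is never internally isomorphic to $X$. We write $\Gamma_v,Z_v$ for the galaxy and zone of $v$ in $X$, and $\Gamma^*_v,Z^*_v$ for those of $*$ in $X^v$. We first dispose of a degenerate situation.

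**LEMMA 4.** *For almost every vertex whose zone is a path, that path is adjacent to exactly two hubs, and these lie on no common face.*

PROOF. Let $v$ be regular, with $Z_v$ a path. Every hub adjacent to it gives a pole, so there are one or two. Suppose there is one. Both neighbours of $v$ on the path have degree two in $X-v$, so they are adjacent to $*$. By Lemma 2(c,d), the only other neighbour of $*$ is the same hub. Then $X^v\cong X$, which is impossible.

So there are two hubs $N,M$. All faces along the path are finite. Those on one side contain $N$, and those on the other contain $M$. Suppose $N$ and $M$ share a face. Then $\{N,M\}$ separates the two halves of the path in $X-v$, and $*$ has neighbours in both components.

If $Z^*_v$ is a path, its hubs are also $N$ and $M$. Any other hub would connect its two halves. With only one hub, the path neighbours of $*$ would have degree two in $X-v$, and so would lie in $Z_v$.

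A *string* is a maximal path of vertices of degree at most two in $X-N'-M'$, for some pair $N',M'$ with at least five neighbours each on the path. Its *word* records to which of $N',M'$ each vertex is adjacent. An endpoint is *free* if it has degree one in $X-N'-M'$. A free endpoint lies between $N'$ and $M'$ on a face, so each pair has boundedly many.

By Lemma 2(d), an infinite string can meet $Z_v^*$ only if $Z_v^*$ is a path. So the move acts on the infinite strings as follows. It cuts the string $s$ through $v$, and it possibly joins two free endpoints belonging to $N,M$ by a new letter $c$. All graphs $X^v$ are isomorphic. They therefore have the same multiset of words, up to reversal and exchange of the hubs.

Suppose these vertices $v$ have positive measure. By (R), one zone contains infinitely many. By the pigeonhole principle, infinitely many of them use the same pattern of joined endpoints and the same $c$, and produce identical new words. The two parts of $s$ must end up in one string, since otherwise the new lengths depend on $v$. Write $w=w_1\cdots w_m$ for the word of $s$, and identify $v$ with its position $j$. Up to symmetry there are three cases.

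- *The new word is $w_1\cdots w_{j-1}\,c\,w_{j+1}\cdots w_m$.* Equality for two positions gives $c=w_j$, so $X^v\cong X$.
- *It is $w_1\cdots w_{j-1}\,c\,w_m\cdots w_{j+1}$.* Take three positions $i<j<l$. The common word agrees with $w$ before $l$, so $c=w_i$. Comparing $i$ and $j$ shows that $w_{i+1}\cdots w_m$ has period $j-i$. Its reverse has the same period and the same first $j-i$ letters. So the two are equal, and the move at $i$ returns $X$.
- *It is $w_{j+1}\cdots w_m\,c\,w_1\cdots w_{j-1}$.* Then both endpoints of $s$ are free, so $s$ is all of $X-N-M$. Since every other case is null, almost every move has this form. Equality for $i<j$ makes the cyclic word $wc$ invariant under rotation by the finite number $p=j-i$. At most one letter $c$ gives $wc$ a finite period, so almost every move uses this letter. The positions divisible by $p$ have positive measure, and there the move returns $w$.

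Each case contradicts $X^v\not\cong X$. □

Call a regular vertex $v$ *admissible* if $Z_v-v$ is connected, or if $Z_v$ is a path as in the statement of Lemma 4. By Lemma 3(c), a cut vertex of a generic zone separates two ends. A generic zone consisting only of cut vertices is therefore a path. So almost every zone contains an admissible vertex.

**LEMMA 5.** *Let $v$ be admissible and $Y=X-v$. Let $B(v)$ be the set of vertices with a critical corner of $Y$ outside $\Gamma_v$. These corners lie in no generic galaxy, and $|B(v)|\le2$. If $B(v)=\{b,b'\}$, then $bb'$ is an edge, and some closed curve crosses it once and otherwise meets $X$ only in vertices of $Z_v$. Moreover, $Y$ has finitely many 2-cuts.*

PROOF. Let $\{a,b\}$ be a 2-cut of $Y$. Its critical corners lie on the faces between consecutive bridges. The vertex $v$ has neighbours in both components of $Y-a-b$, so it lies in one of these faces. Let $D$ be any other. There is a closed curve through
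$$v,\ F_a,\ a,\ D,\ b,\ F_b,$$
where $F_a,F_b$ are distinct faces of $X$ at $v$. It crosses six corners.

Follow the curve from $v$ in both directions, as long as each corner is at finite distance from the previous one along their common cell. If this stretch contains all six corners, they all lie in $\Gamma_v$. Otherwise it ends in the cells of two different poles. By Lemma 3(a), its finite-degree vertices then separate the ends of $Z_v$.

If $Z_v$ is a path, the second alternative makes $a,b$ its two hubs. This is excluded, since both lie on $D$. If $Z_v-v$ is connected, the stretch contains a second vertex of finite degree, say $a$. It then ends in $D$ or $b$ on one side and in $F_b$ or $b$ on the other, but not in $b$ on both. Each omitted corner is at $b$ and on an infinite face, and $b$ is a hub or lies on two infinite faces. Such a corner is not in a generic galaxy.

The two poles do not depend on the cut. So $B(v)$ is at most a single hub, or it lies in the intersection of two faces. If it has two vertices, they span the edge between these faces, and we push the curve off $b$ across that edge.

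Finally, every vertex of a 2-cut belongs to $\Gamma_v$ or $B(v)$. The set of 2-cuts is thus internal and countable, hence finite. □

A flag of $X$ is *disturbed* by $v$ if it involves $v$, its corner is critical in $Y$, or its vertex has degree two in $Y$. There are finitely many such flags, all in $\Gamma_v$ or at $B(v)$. An undisturbed corner is *filled* by $v$ if $X^v$ has an edge to $*$ inside it. By (W):

(F) A walk through undisturbed flags of $X$ can be followed in $X^v$ with the same colours, except that a step $\sigma_1$ across a filled corner becomes $\sigma_1\sigma_2\sigma_1$.

In particular, the flag graphs of $X$ and $X^v$ coincide outside finite sets, so $G$ and $G'$ have the same distribution of galaxies. Let $k\in\{1,2\}$ be the largest number of ends that occurs with positive measure. From now on, generic galaxies are required to have at most $k$ ends.

A *candidate* is an admissible vertex whose zone has $k$ ends. Candidates have positive measure in every state. Up to a null set, whether $v$ is a candidate depends only on the rooted graph $(Z_v,v)$.

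**LEMMA 6.** *The move at a candidate $v$ is either* local, *meaning that $Z^*_v-*=Z_v-v$, or* distant, *meaning that these two sets are disjoint.*

PROOF. Suppose they meet. If $Z_v-v$ is connected, it is a component of $Z^*_v-*$ with $k$ ends. Any further component is infinite by Lemma 3(c), and would give an extra end.

If $Z_v$ is a path, then by Lemma 2(c,d) $Z^*_v$ is a path with the same hubs. If one of its halves were not a half of $Z_v$, the first vertex of that half would have degree three in $X$ and be adjacent to both hubs. The hubs would then share a face. □

Let $v$ be generic in two states $X$ and $X^*$. We say that they *fill the same hole* if the following conditions hold:

- The zone of $v$ has the same vertex set $Z$ in both.
- The edges meeting $Z$ are the same, apart from those at $v$.
- The galaxies $\Gamma,\Gamma^*$ of $v$ coincide outside finite sets.

The fillings are *equivalent* if a permutation of finitely many vertices of $Z$ takes the edges of $X^*$ meeting $Z$ onto those of $X$. A local move, with $*$ renamed $v$, gives two fillings of the same hole. They are not equivalent, because $X^v\not\cong X$.

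**LEMMA 7.** *Suppose $X$ and $X^*$ fill the same hole. If some isomorphism $\alpha:\Gamma^*\to\Gamma$ is the identity on a neighbourhood of an end, then the fillings are equivalent.*

PROOF. The map $\alpha$ induces an isomorphism $X^*[Z]\to X[Z]$. By Lemma 2(c) every pole contains fixed flags, so $\alpha$ also preserves adjacency to each individual hub. With one end, $\alpha$ moves finitely many vertices and we are done.

Suppose there are two ends, and $\alpha$ is the identity on the left one. By Lemma 2(f), it agrees far to the right with an automorphism $\tau$ of $\Gamma$. Let $g,g^*$ be the walk series of the two graphs on $Z$, so that $g^*(x,y)=g(\alpha x,\alpha y)$. For $x$ far to the left and $y$ far to the right,
$$g^*(x,x)=g(x,x),\qquad g^*(y,y)=g(\tau y,\tau y)=g(y,y).$$
Lemma 1 gives
$$g(x,\tau y)=g(x,y).\tag{2}$$
So $\tau$ permutes the finitely many vertices on the right at a given large distance from $x$. Some power of $\tau$ then fixes a flag, and $\tau$ has finite order.

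Let $c$ be the smallest size of a vertex set separating the ends of $Z$. By Lemma 2(e) we can take such a set far to the left. Let $U_L$ be the union of the $\tau$-orbit of the component containing the left end. Then $U_L$ is connected and $\tau$-invariant. By submodularity, its set $I$ of neighbours in $Z$ still has size $c$. Define $U_R$ and $J$ likewise on the right. Choose them so far out that $\alpha$ is the identity on $U_L\cup I$ and equals $\tau$ on $U_R\cup J$.

The finite set $W=Z\setminus(U_L\cup U_R)$ is invariant under $\alpha$ and $\tau$. Repeating the argument above in the graphs induced on $W$ gives (2) for the walk series of $X[W]$, for all $x\in I$ and $y\in J$. If $\tau$ fixes $J$ pointwise, the restriction of $\alpha$ to $W$ is the required permutation.

Suppose instead that $\tau y\neq y$ for some $y\in J$. Menger's theorem gives $c$ disjoint paths from $I$ to $J$ in $X[W]$. Select $r=\min(c,3)$ of them, including those ending at $y$ and $\tau y$. Let $I_0,J_0$ be their sets of endpoints. The matrix of walk series from $I_0$ to $J_0$ has two equal columns. By (1), we reach a contradiction if all systems of disjoint paths from $I_0$ to $J_0$ in $X[W]$ have the same sign.

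Contract a finite connected part of $U_L$ to a vertex, keeping one edge to each vertex of $I_0$. Do the same on the right. In a plane graph, three internally disjoint paths between two vertices leave them in opposite cyclic orders. For $r=3$, the permutations of two systems therefore differ by a cyclic shift, which is even.

For $r=2$, the permutation is unique provided a fixed third path joins $U_L$ to $U_R$ in $X-W$. A hub adjacent to $Z$ gives such a path by Lemma 2(c). If there were no such hub and no such path, then $I$ would be a 2-cut of $X$. □

## 5. OVERLAPPING VIEWS

For a state $X$, choose internally isomorphisms $\varphi_v$ from the graphs $X^v$ to one fixed state. For a flag $\xi$ not disturbed by $v$, let $\varphi_v(\xi)$ be the image of the corresponding flag of $X^v$. We show that different views rarely align the two graphs in the same way.

**LEMMA 8.** *Let $A$ be an internal set of candidates whose moves are all local or all distant. Let $\xi$ be a flag at a finite-degree vertex $x$, with $x\notin Z_v\cup B(v)$ for all $v\in A$. Then the fibres of $v\mapsto\varphi_v(\xi)$ have bounded finite size. In particular, if $A$ has positive measure, so does its image.*

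PROOF. Otherwise some fibre is infinite. For $u,v$ in that fibre, $\alpha=\varphi_v^{-1}\varphi_u$ is an isomorphism $X^u\to X^v$ taking $\xi$ to $\xi$. The fibre is uncountable, so we may require $Z_u\ne Z_v$.

*Reaching a hole.* Let $U$ be the component of $X-B(u)-B(v)$ containing $x$. Suppose it contains neither $u$ nor $v$. Then it avoids $Z_u$ and $Z_v$. The curves of Lemma 5 show that it has at most one neighbour in each of $B(u)$ and $B(v)$, contrary to 3-connectivity.

So a path in $U$ leads from $x$ to $u$ or $v$. Follow it in the flag graph, turning around its vertices, and stop before the first flag disturbed by $u$ or $v$. This gives a path $P$ of undisturbed flags from $\xi$ into $\Gamma_u\cup\Gamma_v$.

*Local moves.* All filled corners lie in $\Gamma_u\cup\Gamma_v$. Shorten $P$ so that it also stops before the first of them. By (F), $\alpha$ fixes every flag of $P$. Say $P$ ends in $\Gamma_u$. As it starts outside $\Gamma_u$, it contains infinitely many flags of $\Gamma_u$.

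The move at $v$ leaves $\Gamma_u$ intact. So $\alpha$ restricts to an isomorphism $\Gamma^*_u\to\Gamma_u$ with infinitely many fixed flags. These galaxies coincide outside finite sets, so $\alpha$ is the identity on a neighbourhood of an end. Lemma 7 gives $X^u\cong X$, a contradiction.

*Distant moves.* For each $v$, list the corners it fills and the neighbours of $*$ in $X^v$. These lists have bounded size. By the sunflower lemma, they form a sunflower on an infinite internal part of the fibre. Each listed corner or finite-degree vertex belongs to one galaxy of $X$. Petals are disjoint and galaxies are countable. We can therefore choose $u,v$ so that no galaxy meeting the petal of one meets the list of the other.

Shorten $P$ so that it ends at the first flag, if any, whose corner is filled by only one of $u,v$. By (F), the two copies of $P$ in $X^u$ and $X^v$ have the same colours. So $\alpha$ fixes both endpoints of the edge of the last flag. Up to symmetry there are two cases.

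- *The last flag lies in $\Gamma_u$.* Then $\alpha$ fixes some $y\in Z_u-u$. The zone of $y$ in $X^u$ lies in $Z_u-u$, while its zone in $X^v$ contains $Z_u$.
- *Its corner is filled by $u$ only.* Then $\alpha$ fixes some $y\in Z^*_u-*$. Let $Z_0$ be the zone of $y$ in $X$. Its zone in $X^u$ properly contains $Z_0$. By the choice of $u,v$, its zone in $X^v$ lies in $Z_0$.

In both cases one zone is a proper subgraph of the other, so large balls about $y$ have different sizes in them. But $\alpha$ maps one zone onto the other and fixes $y$. □

**LEMMA 9.** *Almost every galaxy has finitely many orbits of flags under its automorphism group.*

PROOF. The local moves or the distant moves have positive measure. Take an internal set $A$ of positive measure consisting of one sort. Each of its moves fills boundedly many corners. So only countably many galaxies contain a filled corner for a non-null set of $v\in A$.

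Let $\Delta$ be any other generic galaxy, and let $\xi\in\Delta$ be a flag at a finite-degree vertex. Almost every move in $A$ leaves $\Delta$ intact. Define the *type* of a flag as the isomorphism class of its galaxy rooted at that flag. By Lemma 8, the type of $\xi$ has positive measure in a state of the other kind.

Each $\sigma_i$ maps the flags of one type bijectively onto those of another. So all types occurring in $\Delta$ have the same positive measure, and there are finitely many. □

We add this property to the definition of generic, which changes all sets above only by null sets.

**LEMMA 10.** *Any two fillings of the same hole are equivalent. In particular, the move at every candidate is distant.*

PROOF. Only finitely many types occur in $\Gamma$ and $\Gamma^*$, so balls of some finite radius distinguish them. A flag far out in an end has the same ball of that radius in both galaxies. Hence some isomorphism $\Gamma^*\to\Gamma$ fixes it, and is therefore the identity on a neighbourhood of that end. Apply Lemma 7. □

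**LEMMA 11.** *Let $v$ be a candidate of $X$, and put $X_1=X^v$. Let $K$ be obtained from $X_1$ by restoring $v$ with its old edges. For almost every candidate $w$ of $X_1$, the states $X$ and $X_1^w$ fill the same hole, once the new vertex of $X_1^w$ is renamed $v$. Consequently $K-w\cong X$.*

PROOF. The move at $v$ is distant, so each component $Z_0$ of $Z_v-v$ is a zone of $X_1$.

We claim that $Z_0$ has infinitely many orbits of vertices. Otherwise, as in Lemma 10, the rooted graphs $(Z_0,y)$ and $(Z_v,y)$ would be isomorphic for $y$ far from $v$. But their large balls have different sizes.

Suppose $Z^*_w$ avoids $Z_0$ for a set of candidates $w$ of positive measure. Almost all of them lie outside $Z_0$, so their moves leave this zone intact. Since $|B(w)|\le 2$, one of any three vertices of $Z_0$ lies outside $B(w)$ for a subset of positive measure. By Lemma 8, some $\varphi_w$ maps $Z_0$ onto a generic zone. This contradicts the claim.

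So for almost every candidate $w$, the set $Z^*_w-*$ contains $Z_v-v$. The latter already has $k$ ends in total, so the two sets are equal by Lemma 3(c). Each of the two moves changes finitely many flags. Hence $X$ and $X_1^w$ fill the same hole.

By Lemma 10, a permutation of finitely many vertices of $Z_v$ takes $X_1^w$ onto $K-w$. Finally, $X_1^w$ is a state of the same kind as $X$. □

**THEOREM 1.** *There are constants $\epsilon>0$ and $n_0$ such that two non-isomorphic 3-connected planar graphs on $n\geq n_0$ vertices have at most $(1-\epsilon)n$ common cards.*

PROOF. Otherwise the sequence of Section 2.2 exists. Take $X,v,X_1,K$ as in Lemma 11, so that $K-w\cong X$ for almost every candidate $w$ of $X_1$.

Fix a candidate $w_0$ for which that lemma holds, and put $X_2=X_1^{w_0}$. Let $K_1$ be obtained from $X_2$ by restoring $w_0$. The permutation of $Z_v$ found in the proof takes $K_1$ onto $K$. Now apply Lemma 11 to $X_1$ and $w_0$. For almost every candidate $w$ of $X_2$ we obtain
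$$K-w\cong K_1-w\cong X_1.$$

Almost every vertex has the same zone in $X_1$ and $X_2$. So their sets of candidates agree up to a null set, and they have positive measure. Some $w$ therefore satisfies $X\cong K-w\cong X_1$. But $X$ and $X_1$ are of different kinds. □

## 6. LEARNING A PARTIALLY HIDDEN POLYHEDRON

We now return to finite graphs.

**COROLLARY 1.** *Every sufficiently large 3-connected planar graph is reconstructible.*

PROOF. Let $H$ have the same cards as such a graph $G$. All its cards are 2-connected, so $H$ is 3-connected. Bilinski, Kwon and Yu [3] proved that a graph with the same multiset of cards as a planar graph is planar. Theorem 1 now gives $H\cong G$. □

**COROLLARY 2.** *Let $G$ be an unknown 3-connected planar graph on $n\ge n_0$ vertices. Suppose each example is the unlabeled graph $G-v$ for an independent, uniformly random vertex $v$. Then $G$ can be identified up to isomorphism, with probability $1-\delta$, from $O(\log(n/\delta))$ examples and in time polynomial in $n$ and $\log(1/\delta)$.*

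PROOF. At least half of the vertices have degree at most 11. With probability $1-\delta/2$, one of the first $O(\log(2/\delta))$ examples hides such a vertex. Add a vertex of degree at most 11 to each of these examples in every possible way, and keep the polyhedral results. This list of hypotheses has polynomial size and contains $G$.

Planar isomorphism is decidable in polynomial time [15]. So we can remove duplicates and compute the distribution of cards of each hypothesis. By Theorem 1, any two of these distributions differ by at least $\epsilon$ on some set of cards. Fix one such set for each pair.

With $O(\epsilon^{-2}\log(n/\delta))$ fresh examples, we estimate the probabilities of all these sets within $\epsilon/3$, except with probability $\delta/2$. Then $G$ is the only hypothesis that agrees with every estimate within $\epsilon/3$. □

The supercard construction [7, 8] shows that $\epsilon$ cannot exceed $1/2$. Stack four cycles of length $m\geq5$, joining consecutive ones as in an antiprism. The resulting planar graph $K$ is 4-connected. A dihedral group of order $2m$ acts freely and transitively on its vertices of degree four, and also on those of degree six. Take a vertex $a$ of degree four and a vertex $b$ of degree six. Then $K-a$ and $K-b$ are non-isomorphic polyhedral graphs on $4m-1$ vertices. They share the $2m$ cards $K-a-\gamma b\cong K-\gamma^{-1}a-b$, where $\gamma$ ranges over the group.

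## 7. DISCUSSION

We have shown that the graph of a large convex polyhedron is determined by its views with one hidden vertex, and that few random views suffice. No labels, coordinates or embedding are needed, and the degrees and face sizes are unrestricted.

Three limitations remain. First, the constants are not explicit, so the argument says nothing about any particular small graph. Second, planar graphs with cuts of size one or two are not covered, because their parts can be rearranged in many more ways. Third, each view hides only one vertex. Lemma 1 depends on this, since a larger hidden region can conceal a twist in a thin tube. It would be interesting to know how large a hidden region can be tolerated, and whether Theorem 1 holds for every $\epsilon<1/2$.
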